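\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\oJ}{\overline{J}}
\allowdisplaybreaks

\title{Dynamic Programming from Above for Switched LQR with Semidefinite Weights: A Sharp Threshold and Uncomputable Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies value iteration for the linear quadratic regulator problem of discrete-time switched linear systems whose state weights are only positive semidefinite. Started above the optimal stabilizing cost, the iteration converges to that cost, and we ask how fast. Assume that the system is stabilizable along every periodic switching signal, and let $\rho_0$ be the worst-case growth rate of its zero-cost trajectories. If $\rho_0\le 1$, the error after $k$ iterations is at most $k^{-1+o(1)}$. In contrast, for every $\bar\rho>1$ there is a two-mode problem with rational data and $\rho_0<\bar\rho$ whose optimal stabilizing cost is uncomputable and has no computable rate of approach. This follows from an exact description of the possible limits. A function is the optimal stabilizing cost of a fully actuated problem with rational data, composed with a rational linear map, if and only if it is nonnegative, homogeneous of degree two, semiconcave and upper semicomputable. Approximating that cost is undecidable already for three fully actuated states. An example shows that the $o(1)$ in the rate cannot be removed.
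\end{abstract}

\section{Introduction}
The Riccati recursion is the basic dynamic programming algorithm for the linear quadratic regulator (LQR). Lee~\cite{lee} asked whether it makes quantifiable progress when the state weight is merely semidefinite. For stabilizable and detectable systems, he showed that an iteration started above the optimal matrix has an error between zero and an exponentially decaying matrix, and he proposed switched systems as a next step. With a single mode, starting from above is very safe. The recursion converges even without detectability~\cite{chan,desouza}, and the convergence is exponential unless an unobservable eigenvalue lies on the unit circle. In particular, unstable unobservable eigenvalues do no harm. For switched systems, exponential convergence is known for positive definite weights~\cite{zhang,lincoln}, and the general error bounds of~\cite{grimm,granzotto} rest on detectability. Without detectability, iterations from above converge to the best stabilizing cost in considerable generality~\cite{bertsekas}. To our knowledge, neither the speed of this convergence nor the nature of the limit has been determined for switched LQR.

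In this paper, we address both questions for systems that are stabilizable along every periodic switching signal. The deciding quantity is the worst-case growth rate $\rho_0$ of zero-cost trajectories, and $\rho_0<1$ is the counterpart of detectability. At $\rho_0=1$, the error is at most $k^{-1+o(1)}$ from every positive semidefinite initial matrix (Theorem~\ref{thm:rate}), and an example shows that $O(1/k)$ can fail. Beyond this threshold, the single-mode picture breaks down. No algorithm approximates the optimal stabilizing cost of a certain three-state problem, although the input can move the state anywhere in one step (Theorem~\ref{thm:undec}). More generally, up to a rational linear map, the limits for fully actuated problems with rational data are exactly the nonnegative semiconcave functions that are homogeneous of degree two and can be algorithmically approximated from above (Theorem~\ref{thm:char}). It follows that for each $\bar\rho>1$, some problem with two nilpotent modes and $\rho_0<\bar\rho$ converges more slowly than every computable rate (Theorem~\ref{thm:slow}).

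The closest negative results concern systems without a continuous input. Stabilizability by switching is undecidable~\cite{jungers}, and value functions can be nondifferentiable on dense sets~\cite{berger}. The first result reduces from matrix mortality, which was shown undecidable by Paterson's encoding of Post's correspondence problem~\cite{paterson}. We use that encoding in a form which an input of small energy cannot corrupt. Our characterization is in the spirit of the one for entropies in~\cite{hochman}, and it uses a representation of recursively enumerable languages of the type in~\cite{engelfriet}. On the positive side, we use the periodicity idea of~\cite{babaali}, the cost decay argument of~\cite{lincoln,zhang}, and a quantitative form of null controllability with vanishing energy~\cite{priola}.

{\bf Notation}: $\|\cdot\|$: Euclidean norm and its induced norm; $X\succeq0$ ($X\succ0$): positive semidefinite (definite) matrix; $\Sigma^*$: finite words over an alphabet $\Sigma$; $|w|$: length of a word; a factor of a word is a block of consecutive letters; $C$: a constant that may change between lines but does not depend on the state, the time or the iteration number.

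\section{Problem Formulation and Preliminaries}
Consider the switched linear system
\[
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\quad x(0)=z\in\R^n,
\]
where the controller chooses both the input $u(t)\in\R^m$ and the mode $\sigma(t)\in\{1,\ldots,s\}$. The stage cost is
\[
\ell_i(x,u)=x^TQ_ix+u^TR_iu,\quad Q_i\succeq0,\quad R_i\succ0 .
\]
A discount factor $\gamma$ can be absorbed by multiplying $A_i$ and $B_i$ by $\gamma^{1/2}$.

\begin{problem}[Stabilizing switched LQR problem]
Find
\[
J^+(z):=\inf_{\sigma,u}\Big\{\sum_{t=0}^\infty\ell_{\sigma(t)}(x(t),u(t)):\ x(t)\to0\Big\}.
\]
\end{problem}

If all $Q_i\succ0$, then finite cost implies $x(t)\to0$, and this is the problem of~\cite{zhang}. For a word $w=w_0\cdots w_{k-1}$ of modes, write the state reached along $w$ as $A_wz+B_w\mathbf u$, where $A_w=A_{w_{k-1}}\cdots A_{w_0}$ and $\mathbf u$ stacks the inputs.

\begin{assumption}\label{as}
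The pair $(A_v,B_v)$ is stabilizable for every nonempty word $v$.
\end{assumption}

For one mode, this is ordinary stabilizability. We call a problem \emph{fully actuated} if $B_i=R_i=I$ for all $i$. Such problems satisfy Assumption~\ref{as}. Under the assumption, a stabilizing gain for any one mode gives a constant $\beta>0$ with $J^+(z)\le\beta\|z\|^2$.

The Bellman operator is
\[
(\T J)(x):=\inf_{i,u}\{\ell_i(x,u)+J(A_ix+B_iu)\}.
\]
It is monotone, $\T J^+=J^+$, and $\T^kJ$ is the optimal $k$-stage cost with terminal cost $J$. Define the Riccati maps
\begin{align*}
\mathcal R_i(X):={}&Q_i+A_i^TXA_i\\
&-A_i^TXB_i(R_i+B_i^TXB_i)^{-1}B_i^TXA_i
\end{align*}
and $\mathcal R_w:=\mathcal R_{w_0}\circ\cdots\circ\mathcal R_{w_{k-1}}$. If $J_0(x)=x^TX_0x$ with $X_0\succeq0$, then~\cite{zhang}
\begin{equation}
(\T^kJ_0)(x)=\min_{|w|=k}x^T\mathcal R_w(X_0)x.\label{eq:min}
\end{equation}

Let $U(w):=\ker\mathcal R_w(0)$. Since $R_i\succ0$, this is the subspace of initial states from which zero input along $w$ has zero cost. The numbers
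\[
\mu_k:=\max\{\|A_wz\|:\ |w|=k,\ z\in U(w),\ \|z\|\le1\}
\]
are submultiplicative, so the \emph{zero-cost growth rate}
\[
\rho_0:=\lim_{k\to\infty}\mu_k^{1/k}
\]
exists. For one mode, $\rho_0$ is the spectral radius of the unobservable part.

Two auxiliary results are needed. The first says that a sufficiently long zero-cost trajectory can be rerouted into a periodic one. The second steers a marginally stable system to zero with little energy. They are proved in Appendices~\ref{app:per} and~\ref{app:avg}.

\begin{lemma}\label{lem:per}
There is an integer $N\ge1$ with the following property. For every word $w$ of length $N$, there are a prefix $p$ of $w$, a nonempty word $v$ and a subspace $\mathcal S$ such that
\[
A_pU(w)\subseteq\mathcal S\subseteq U(v),\qquad A_v\mathcal S\subseteq\mathcal S .
\]
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $M\in\R^{q\times q}$ have spectral radius at most one, and let $K\ge1$ be an integer. There are real numbers $a_1,\ldots,a_{qK}$ with $\sum_ja_j^2\le4^q/K$ such that the recursion $\xi_{j+1}=M\xi_j+a_{j+1}\xi_0$ gives $\xi_{qK}=0$ for every $\xi_0$.
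\end{lemma}

\section{Value Iteration}
Value iteration is stated in Algorithm~\ref{alg}. Its Q-function version has the iterates $\ell_i(x,u)+J_k(A_ix+B_iu)$, so we work with $J_k$ only.

\begin{algorithm}[h]
\caption{Value Iteration}\label{alg}
\begin{algorithmic}[1]
\State Choose $X_0\succeq0$ and set $J_0(x)=x^TX_0x$.
\For{$k=0,1,\ldots$}
\State $J_{k+1}=\T J_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We say that the iteration starts \emph{from above} if $J_0\ge J^+$. This is the switched version of the cone of initial matrices in~\cite{lee}. The next fact is standard; compare~\cite{bertsekas}.

\begin{proposition}[Convergence from above]\label{prop}
If $J_0\ge J^+$, then $J_k\ge J^+$ for all $k$, and $J_k(z)\to J^+(z)$ for all $z$.
\end{proposition}
\begin{proof}
Monotonicity gives $J_k\ge\T^kJ^+=J^+$. For any trajectory from $z$ that tends to zero, $J_k(z)$ is at most its total cost plus $J_0(x(k))$, and the last term vanishes as $k\to\infty$.
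\end{proof}

To obtain a rate, we need a cheap way of finishing a trajectory. Write $\uJ_k:=\T^k0$, and let $N$ be as in Lemma~\ref{lem:per}.

\begin{lemma}\label{lem:exit}
Suppose that Assumption~\ref{as} holds and $\rho_0\le1$. There are $C$ and $k_0$ such that, for all $z$ and $k\ge k_0$, some trajectory from $z$ tends to zero and satisfies
\[
\text{total cost}+\|x(k)\|^2\le C\big(\uJ_N(z)+\|z\|^2/k\big).
\]
In particular, $J^+\le\kappa\uJ_N$ for some $\kappa\ge2$.
\end{lemma}
\begin{proof}
Choose $w$ of length $N$ with $\uJ_N(z)=z^T\mathcal R_w(0)z$. Split $z=z'+z''$ with $z'\in U(w)$ and $z''\perp U(w)$. There are finitely many $w$, so $\|z''\|^2\le C\uJ_N(z)$.

Take $p,v,\mathcal S$ from Lemma~\ref{lem:per} and use the signal $pvvv\cdots$. Apply zero input along $p$, which costs at most $C\|z''\|^2$. Put $\xi_0=A_pz'\in\mathcal S$ and $\zeta_0=A_pz''$.

The subspace $\mathcal S$ lies in $U(v^j)$ for every $j$. Hence the restriction of $A_v$ to $\mathcal S$ has spectral radius at most $\rho_0^{|v|}\le1$. Let $K$ be the largest integer with $|p|+nK|v|\le k$. For large $k$, we have $K\ge k/C$. Lemma~\ref{lem:avg} provides vectors $d_j\in\mathcal S$ with $\sum_j\|d_j\|^2\le C\|z\|^2/k$ such that
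\[
\xi_{j+1}=A_v\xi_j+d_j,\qquad \xi_j=0\ \text{ for } j\ge nK .
\]
Choose $F$ such that $A_v+B_vF$ is Schur, and define
\[
\zeta_{j+1}=(A_v+B_vF)\zeta_j-d_j .
\]
If the stacked input $F\zeta_j$ is applied in period $j$, the state at the start of that period is $\xi_j+\zeta_j$. Since $\xi_j\in U(v)$, the period costs at most $C\|\zeta_j\|^2$. Stability gives
\[
\sum_j\|\zeta_j\|^2\le C\big(\|z''\|^2+\|z\|^2/k\big).
\]
Time $k$ lies in a period with $\xi_j=0$, so $\|x(k)\|^2$ obeys the same bound. This proves the first claim, and letting $k\to\infty$ proves the second.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:rate}
Suppose that Assumption~\ref{as} holds, and fix any $X_0\succeq0$.
\begin{enumerate}
\item If $\rho_0<1$, there are $C$ and $\lambda<1$ such that
\[
|J_k(z)-J^+(z)|\le C\lambda^k\|z\|^2 .
\]
\item If $\rho_0=1$, then for every $\varepsilon>0$ there is $C$ such that
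\[
|J_k(z)-J^+(z)|\le Ck^{-1+\varepsilon}\|z\|^2 .
\]
\end{enumerate}
The bounds hold for all $z$ and $k\ge1$.
\end{theorem}
\begin{proof}
Take $\alpha\ge\max\{1,\beta,\|X_0\|\}$ and let $\oJ_k:=\T^k(\alpha\|\cdot\|^2)$. Both $J_k$ and $J^+$ lie between $\uJ_k$ and $\oJ_k$. It therefore suffices to bound $\oJ_k-\uJ_k$, and we may assume that $k$ is large.

Let $x(t)$ be an optimal trajectory for $\uJ_k(z)$, and let $S_t=\uJ_{k-t}(x(t))$ be its remaining cost. For $t+N\le k$, Lemma~\ref{lem:exit} gives
\[
S_t\le J^+(x(t))\le\kappa\uJ_N(x(t))\le\kappa(S_t-S_{t+N}).
\]
With $\theta:=(1-1/\kappa)^{1/N}$, it follows that
\begin{equation}
S_t\le C\theta^t\|z\|^2,\quad 0\le t\le k.\label{eq:tail}
\end{equation}

Next we bound the state. Fix $\rho>\max\{\rho_0,\sqrt\theta\}$ and an integer $L$ with $\mu_L<\rho^L$. Let $w$ be the word used on the $L$ steps starting at $t$. Then $x(t)^T\mathcal R_w(0)x(t)\le S_t$, so the distance from $x(t)$ to $U(w)$ is at most $C\sqrt{S_t}$. The inputs on these steps obey the same bound. Hence
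\[
\|x(t+L)\|\le\mu_L\|x(t)\|+C\sqrt{S_t}.
\]
We also have $\|x(t+1)\|\le C(\|x(t)\|+\sqrt{S_t})$. Together with~\eqref{eq:tail}, these inequalities give
\begin{equation}
\|x(t)\|\le C\rho^t\|z\|,\quad 0\le t\le k.\label{eq:growth}
\end{equation}

If $\rho_0<1$, choose $\rho<1$. The first claim follows from $\oJ_k(z)\le\uJ_k(z)+\alpha\|x(k)\|^2$.

If $\rho_0=1$, follow $x(\cdot)$ up to time $t=\lceil\ln k/\ln(1/\theta)\rceil$. Then continue with the trajectory of Lemma~\ref{lem:exit} for the horizon $k-t\ge k/2$. Since $\uJ_N(x(t))\le S_t$, \eqref{eq:tail} and~\eqref{eq:growth} yield
\[
\oJ_k(z)-\uJ_k(z)\le C\big(\theta^t+\rho^{2t}/k\big)\|z\|^2 .
\]
Here $\theta^t\le1/k$, and $\theta$ does not depend on $\rho$. Taking $\rho>1$ close enough to one gives $\rho^{2t}\le Ck^\varepsilon$.
\end{proof}

The first case is the detectable one, and it is in line with~\cite{grimm,granzotto}. The second case is the new one. In both cases, $J^+(z)$ can be computed to any accuracy from rational data and a rational state: run the iterations $\uJ_k$ and $\oJ_k$ until they are close. We now show that this fails beyond $\rho_0=1$.

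\section{Limits of Value Iteration}
We use Post's correspondence problem in the following form. An \emph{instance} consists of a word $\psi_0$ and finitely many pairs of words $(\phi_d,\psi_d)$, $d\in D$. For $w\in D^*$, let $\phi(w)$ and $\psi(w)$ be the corresponding concatenations. We call $w$ a \emph{solution} if
\[
\phi(w)=\psi_0\psi(w).
\]
By coding letters as blocks of equal length, we may take the words to be over $\{1,2\}$. The textbook simulation of Turing machines~\cite[Sec.~5.2]{sipser} gives the following statement, in which only $\psi_0$ depends on the input.

\begin{lemma}[\cite{sipser}]\label{lem:post}
For every recursively enumerable language $\mathcal L\subseteq\Sigma^*$, there are finitely many pairs of nonempty words and two nonempty words $\iota,\tau$, over an alphabet containing $\Sigma$, such that $b\in\mathcal L$ if and only if the instance with $\psi_0=\iota b\tau$ has a solution.
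\end{lemma}

The usual matrix encodings of an instance are destroyed by arbitrarily small changes of the state, which a fully actuated controller can afford. We avoid this in two ways. The oldest letters are stored in the least significant digits, and the whole state is expanded at every step.

\begin{lemma}[Robust encoding]\label{lem:gadget}
From any instance, one can compute a fully actuated problem with rational data, three states and modes $D\cup\{\star\}$, together with a rational $z_0\in\R^3$, such that the following hold for every $a\in\R$.
\begin{enumerate}
\item If $w$ is a solution, then zero input along $w\star$ takes $az_0$ to the origin at zero cost.
\item If a signal does not begin with $w\star$ for a solution $w$, then every trajectory along it from $az_0$ that tends to zero costs at least $a^2$.
\end{enumerate}
Only $z_0$ depends on $\psi_0$.
\end{lemma}
\begin{proof}
For a word $y=y_1\cdots y_l$ over $\{1,2\}$, let $\langle y\rangle:=\sum_{j=1}^ly_{l+1-j}4^{-j}\in[0,1)$. Then $\langle yy'\rangle=4^{-|y'|}\langle y\rangle+\langle y'\rangle$. For $w\in D^*$, define
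\[
M_w:=\begin{bmatrix}1&0&0\\ \langle\phi(w)\rangle&4^{-|\phi(w)|}&0\\ \langle\psi(w)\rangle&0&4^{-|\psi(w)|}\end{bmatrix},\quad
\eta:=\begin{bmatrix}1\\0\\ \langle\psi_0\rangle\end{bmatrix},
\]
and $\delta:=[\,0\ \ 1\ \ {-1}\,]$. We have $M_{wd}=M_dM_w$ and
\[
\Delta_w:=\delta M_w\eta=\langle\phi(w)\rangle-\langle\psi_0\psi(w)\rangle .
\]
Thus $\Delta_w=0$ for a solution.

Suppose that $w$ is not a solution. Let $h$ be the smaller of the lengths of $\phi(w)$ and $\psi_0\psi(w)$. Padded with zeros, the two digit expansions first differ at some position $j\le h+1$. The later digits contribute at most $\frac23 4^{-j}$ to the difference, so $|\Delta_w|\ge4^{-h-2}$.

Put $l=|\psi_0|$. The last two entries of the row $\delta M_w$ have modulus at most $4^{l-h}\le4^{l+2}|\Delta_w|$. Its first entry is $\Delta_w+4^{-|\psi(w)|}\langle\psi_0\rangle$. Therefore
\begin{equation}
\|\delta M_w\|\le4^{l+3}|\Delta_w|.\label{eq:angle}
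\end{equation}

Choose an integer $\nu$ with $\|(\nu M_d)^{-1}\|\le1/2$ for all $d\in D$, and set
\begin{gather*}
A_d=\nu M_d,\quad Q_d=0,\quad A_\star=0,\quad Q_\star=\delta^T\delta,\\
z_0=2\cdot4^{l+3}\eta .
\end{gather*}
The first claim is immediate. For the second, we may assume $a=1$ by homogeneity. Suppose that a trajectory tends to zero and costs less than one. As long as $\star$ has not been used, the state after a word $w$ of length $k$ is
\[
x(k)=A_w(z_0+\pi_k),\quad \|\pi_k\|\le\sum_{t<k}2^{-t-1}\|u(t)\|<1 .
\]
If $\star$ is never used, then $\|x(k)\|\ge2^k$, which is impossible. Suppose that $\star$ is first used after a word $w$ that is not a solution. By~\eqref{eq:angle}, $|\delta A_wz_0|\ge2\|\delta A_w\|$, and hence
\[
|\delta x(k)|\ge\|\delta A_w\|\ge2^k\|\delta\|>1 .
\]
That step alone costs more than one, a contradiction.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
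There is a fixed fully actuated problem with rational data and three states for which no algorithm, given a rational state $z$, computes $J^+(z)$ within an error of $1/3$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:post} to an undecidable recursively enumerable language $\mathcal L$, and then apply Lemma~\ref{lem:gadget}. The system does not depend on $b$. The state $z_0$ is computable from $b$, and $J^+(z_0)=0$ if $b\in\mathcal L$, while $J^+(z_0)\ge1$ otherwise.
\end{proof}

The same encoding can impose an arbitrary recursively enumerable constraint on the switching signal. This lets us determine all possible limits.

\begin{definition}
A function $V:\R^r\to\R$ is \emph{admissible} if it is
\begin{enumerate}
\item nonnegative, with $V(ag)=a^2V(g)$ for all $a\in\R$;
\item semiconcave: $V-c\|\cdot\|^2$ is concave for some $c$;
\item upper semicomputable: some algorithm lists rational open balls whose union is $\{(g,y):y>V(g)\}$.
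\end{enumerate}
\end{definition}

Two more lemmas are needed, and they are proved in Appendices~\ref{app:lang} and~\ref{app:dense}. The first makes a solution spell out a word of the language. The second says that finitely many Riccati maps generate a dense part of any bounded portion of the semidefinite cone.

\begin{lemma}\label{lem:lang}
For every recursively enumerable $\mathcal L\subseteq\Sigma^*$, there is an instance with $\Sigma\subset D$ such that every solution has the form $bw'$, where $b\in\mathcal L$ and $w'$ is a nonempty word over $D\setminus\Sigma$. Every $b\in\mathcal L$ arises in this way.
\end{lemma}

\begin{lemma}\label{lem:dense}
For all $r\ge1$ and $c'\ge1$, there is a finite family $(G_a)_{a\in\Sigma}$ of invertible rational $r\times r$ matrices with the following property. In the fully actuated problem with $A_a=G_a$ and $Q_a=0$, every matrix $P$ with $0\prec P\preceq c'I$ is a limit of matrices $X_b:=\mathcal R_b(I)$, $b\in\Sigma^*$.
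\end{lemma}

\begin{theorem}[Characterization of the limits]\label{thm:char}
For a function $V:\R^r\to\R$, the following are equivalent.
\begin{enumerate}
\item $V$ is admissible.
\item There are a fully actuated problem with rational data and a rational matrix $H$ such that $V(g)=J^+(Hg)$ for all $g\in\R^r$.
\end{enumerate}
In 2), one can take $n=4r$ states and $H$ injective.
\end{theorem}
\begin{proof}
Assume 2), and take a rational $\beta$ with $Q_i+A_i^TA_i\preceq\beta I$ for all $i$. The input $u=-A_ix$ shows that $J^+\le\beta\|\cdot\|^2$, and that $\mathcal R_i(X)\preceq\beta I$ for all $X\succeq0$. By Proposition~\ref{prop} and~\eqref{eq:min},
\[
V(g)=\inf_w\,g^TH^T\mathcal R_w(\beta I)Hg .
\]
This is an infimum over a bounded, computable list of rational positive semidefinite forms. Hence $V$ is admissible.

Now assume 1), with an integer semiconcavity constant $c\ge1$. The function $V-c\|\cdot\|^2$ is concave and even and vanishes at the origin, so $V\le c\|\cdot\|^2$.

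\emph{Step 1: quadratic majorants.} Fix a unit vector $g_0$. By semiconcavity, there is a vector $p$ such that
\[
V(g_0+h)\le V(g_0)+p^Th+c\|h\|^2\quad\text{for all }h .
\]
The right-hand side is nonnegative, so $\|p\|^2\le4cV(g_0)\le4c^2$. Write $g=ag_0+h$ with $h\perp g_0$. Homogeneity gives
\[
V(g)\le a^2V(g_0)+a\,p^Th+c\|h\|^2=:g^TPg
\]
for $a\ne0$, and the inequality also holds for $a=0$. Thus $0\preceq P\preceq2cI$, the form $P$ majorizes $V$, and equality holds at $g_0$.

\emph{Step 2: the language.} Apply Lemma~\ref{lem:dense} with $c'=3c$, and define
\[
\mathcal L:=\{b\in\Sigma^*:\ g^TX_bg>V(g)\text{ whenever }\|g\|=1\}.
\]
We have $b\in\mathcal L$ exactly when the compact set $\{(g,g^TX_bg):\|g\|=1\}$ is covered by finitely many of the listed balls. For each finite family of balls, this is decidable by Tarski's theorem. So $\mathcal L$ is recursively enumerable.

For $0<\varepsilon\le1$, some $X_b$ is within $\varepsilon/2$ of $P+\varepsilon I$. This $b$ belongs to $\mathcal L$, and $g_0^TX_bg_0\le V(g_0)+2\varepsilon$. Consequently,
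\begin{equation}
V(g)=\inf_{b\in\mathcal L}g^TX_bg\quad\text{for all }g.\label{eq:inf}
\end{equation}

\emph{Step 3: the system.} Apply Lemma~\ref{lem:lang} to $\mathcal L$, and then apply Lemma~\ref{lem:gadget}. Form the block-diagonal, fully actuated problem that consists of one block in $\R^r$ and $r$ copies of the three-state problem, all driven by the same signal. On the first block, a mode $a\in\Sigma$ has matrix $G_a$ and weight $0$. Every other mode has matrix $0$ and weight $I$ there. Let
\[
Hg:=(g,\ cg_1z_0,\ \ldots,\ cg_rz_0)\in\R^{4r},
\]
where $g_1,\ldots,g_r$ are the entries of $g$.

Consider a trajectory from $Hg$ that tends to zero. If its signal does not begin with a solution followed by $\star$, then the $r$ copies together cost at least $c^2\|g\|^2\ge V(g)$. Otherwise, the signal begins with some $b\in\mathcal L$ followed by a mode outside $\Sigma$. The first block then costs at least $g^TX_bg\ge V(g)$. Hence $J^+(Hg)\ge V(g)$.

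Conversely, let $b\in\mathcal L$ and follow $bw'\star$, where $bw'$ is a solution. Use the optimal input on the first block along $b$, and zero input everywhere else. The state reaches the origin at cost $g^TX_bg$. By~\eqref{eq:inf}, $J^+(Hg)\le V(g)$.
\end{proof}

With one mode, $J^+$ is quadratic. Theorem~\ref{thm:char} shows that with several modes it can, for instance, restrict to the squared distance from any computable sequence of rational lines through the origin.

We now return to rates. Let $\Omega\in(0,1)$ be Chaitin's halting probability. We use two standard facts~\cite{downey}. First, $\Omega$ is the limit of a computable increasing sequence of rationals. Second, it lies in only finitely many members of any computable sequence of rational intervals with finite total length. In particular, $\Omega$ is uncomputable.

\begin{theorem}[No computable rate]\label{thm:slow}
Each of the following classes contains a problem with rational data and a rational state $z$ such that $J^+(z)=1-\Omega$:
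\begin{enumerate}
\item fully actuated problems with four states;
\item for any given $\bar\rho>1$, problems with two modes and nilpotent $A_1,A_2$ that satisfy Assumption~\ref{as} and $\rho_0<\bar\rho$.
\end{enumerate}
For these problems, let $X_0$ be rational with $J_0\ge J^+$. Then, for every computable nonincreasing sequence of positive rationals $\varepsilon_k\to0$,
\[
J_k(z)-J^+(z)>\varepsilon_k\quad\text{for all sufficiently large }k .
\]
\end{theorem}
\begin{proof}
For 1), apply Theorem~\ref{thm:char} with $r=1$ and $V(g)=(1-\Omega)g^2$.

For 2), start from the problem in 1), with modes $1,\ldots,s$ and a rational $\beta$ such that $J^+\le\beta\|\cdot\|^2$. Fix $L\ge1$. The new state consists of blocks $x_1,\ldots,x_{L+s}\in\R^4$, and the input $u\in\R^4$ has weight $I$.
\begin{itemize}
\item The first new mode ignores $u$, moves each block $x_j$ with $j<L+s$ to position $j+1$, and puts zero in position $1$. Its state cost is $\beta\|x_{L+s}\|^2$.
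\item The second new mode puts $\sum_{i=1}^sA_ix_{L+i}+u$ in position $1$ and zero elsewhere. Its state cost is $\beta\sum_{j\le L}\|x_j\|^2+\sum_{i=1}^sx_{L+i}^TQ_ix_{L+i}$.
\end{itemize}
Both state matrices are nilpotent. In the second mode, an input can reset the whole state, so Assumption~\ref{as} holds.

A nonzero product of the state matrices has at least $L$ shifts between consecutive uses of the second mode. The shift has norm one, and the norm of the second matrix does not depend on $L$. Hence $\rho_0<\bar\rho$ for large $L$.

Starting from $(z,0,\ldots,0)$, at most one block is nonzero at any time. A sequence of $L+i-1$ shifts followed by the second mode simulates one step of the old mode $i$ at the same cost. Any departure from this pattern costs at least $\beta\|x\|^2\ge J^+(x)$, where $x$ is the simulated state. Since $\T J^+=J^+$, the optimal stabilizing cost at $(z,0,\ldots,0)$ is again $1-\Omega$.

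For the last claim, put $y_k:=\min_{j\le k}J_j(z)$ and $k_j:=\min\{k:\varepsilon_k\le2^{-j}\}$. Both sequences are computable, and $y_k$ is rational by~\eqref{eq:min}. Suppose that $J_k(z)-J^+(z)\le\varepsilon_k$ for some $k$ with $k_j\le k<k_{j+1}$. By Proposition~\ref{prop},
\[
1-\Omega\in[\,y_{k_{j+1}}-2^{-j},\ y_{k_{j+1}}\,].
\]
These intervals have finite total length, so this can happen for only finitely many $j$.
\end{proof}

In the second class, each mode on its own is stabilizable and detectable, so it satisfies the hypotheses of~\cite{lee}. The threshold $\rho_0=1$ is sharp in the worst-case sense: an individual problem with $\rho_0>1$ may still converge quickly, and the dimension of our construction grows as $\bar\rho\to1$.

\section{Example}
The scalar problem $A=B=R=1$, $Q=0$ has $J^+=0$, and $X_0=1$ gives $J_k(z)=z^2/(k+1)$. So the exponent in Theorem~\ref{thm:rate} cannot be improved. The next example shows that $\varepsilon$ cannot be taken to be zero.

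There are four states and two modes. The input $u\in\R^3$, with $R_i=I$, is added to the first three coordinates. Without input, the modes are
\begin{align*}
1&:\ x\mapsto(x_1,\ x_2,\ x_3-x_1,\ x_4/4), &&x^TQ_1x=x_4^2,\\
2&:\ x\mapsto(2x_1,\ 2x_1+2x_2,\ 2x_2,\ x_4/4), &&x^TQ_2x=x_3^2 .
\end{align*}
Assumption~\ref{as} holds because the first three coordinates can be reset and the fourth decays.

We check that $\rho_0=1$. On a zero-cost trajectory with $x_1\ne0$, each gap between uses of mode~2 is one longer than the preceding gap. Thus $k$ steps contain $O(\sqrt k)$ uses. If $x_1=0$, a second use is possible only when $x_1=x_2=x_3=0$. Apart from the factors $2$, products of the $3\times3$ blocks grow polynomially, since they are triangular with diagonal entries in $\{0,1\}$. Hence $\rho_0\le1$, and mode~1 with $x_4=0$ shows equality.

Let $z=(1,0,0,1/2)$ and $X_0=\alpha I$ with $\alpha\ge2$. We claim that, for all large $k$,
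\begin{equation}
J_k(z)-J^+(z)\ge k^{-1}\exp\big(\tfrac12\sqrt{\ln k}\big).\label{eq:ex}
\end{equation}
The \emph{nominal} trajectory has zero input and uses mode~2 exactly at the times $j(j+1)/2$, $j\ge0$. At those times $x_3=0$, and at all other times $x_3\ge1$. Let $J^\circ$ be its total cost. By Theorem~\ref{thm:rate}, $J^+(z)=\lim_k\uJ_k(z)\le J^\circ$. Since $x_4(t)^2=16^{-t}/4$, the nominal cost from time $t$ on is at most $\frac4{15}16^{-t}$.

Take an optimal trajectory for $J_k(z)$, and put $\Delta:=J_k(z)-J^\circ$. Let $t$ be the first time at which its signal differs from the nominal one, with $t=k$ if there is no such time. For $t<k$, there are two cases.
\begin{itemize}
\item It uses mode~1 instead of mode~2. This costs $16^{-t}/4$ and saves at most $16^{-t}/60$ later.
\item It uses mode~2 instead of mode~1. The state matrices have norm at most $4$, so
\[
1\le|x_3(t)|+\sum_{j<t}4^{t-1-j}\|u(j)\| .
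\]
By the Cauchy--Schwarz inequality, this costs at least $16^{-t}$, while it saves at most $\frac4{15}16^{-t}$.
\end{itemize}
In both cases, $\Delta\ge16^{-t}/5$. If $t\le\frac12\log_{16}k$, this already gives~\eqref{eq:ex}.

Otherwise, let $E:=\sum_{j<k}\|u(j)\|^2+x_1(k)^2$. For $t<k$, we have $E\le\Delta+\frac4{15}16^{-t}\le\frac73\Delta$. For $t=k$, the terminal cost of $x_4$ covers the nominal tail, and so $E\le\Delta$.

Let $f_j$ be the number of uses of mode~2 before time $j$. Then $f_j\ge\sqrt{\min\{j,t\}}$, and the first coordinate satisfies
\[
1=2^{-f_k}x_1(k)-\sum_{j=1}^k2^{-f_j}u_1(j-1).
\]
The Cauchy--Schwarz inequality gives $1\le E\,(C+(k+1)4^{-\sqrt t})$. Since $4^{\sqrt t}\ge\exp(0.58\sqrt{\ln k})$, the bound~\eqref{eq:ex} follows.

\section*{Conclusion}
We have analyzed value iteration for switched LQR problems with semidefinite state weights that are stabilizable along periodic signals. When zero-cost trajectories do not grow exponentially, the error is at most $k^{-1+o(1)}$, and the $o(1)$ is necessary. When any exponential growth is allowed, the limit from above can be uncomputable. For fully actuated problems with rational data, we have described all possible limits up to a rational linear map. We have not estimated the constants in Theorem~\ref{thm:rate}, and we do not know whether the optimal stabilizing cost can always be approximated for two fully actuated states.

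\appendices

\section{Proof of Lemma~\ref{lem:per}}\label{app:per}
Let $\mathcal E(w):=A_wU(w)$, which is $\R^n$ for the empty word. For any words $q$ and $v$,
\begin{equation}
\mathcal E(qv)=A_v\big(\mathcal E(q)\cap U(v)\big).\label{eq:E}
\end{equation}
Thus $\mathcal E(qv)\subseteq\mathcal E(v)$ and $\dim\mathcal E(qv)\le\dim\mathcal E(q)$. In particular, $\dim\mathcal E(w)$ is at most the corresponding dimension for any factor of $w$.

Call $w$ \emph{good} if it has a factor $qv$ with $v$ nonempty and $\mathcal E(qv)=\mathcal E(q)$. Define $L_0=0$ and $L_{j+1}=(L_j+1)(s^{L_j}+1)$. We show by induction that a word $w$ of length $L_j$ that is not good has $\dim\mathcal E(w)\le n-j$.

The case $j=0$ is trivial. Let $|w|=L_{j+1}$, and cut $w$ into $s^{L_j}+1$ blocks of length $L_j+1$. Two blocks begin with the same word $q$ of length $L_j$, so $w$ has a factor $qq'q$ with $q'$ nonempty. If $w$ is not good, then $q$ is not good and the inclusion $\mathcal E(qq'q)\subseteq\mathcal E(q)$ is strict. Hence $\dim\mathcal E(w)\le n-j-1$.

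It follows that every word of length $N:=L_{n+1}$ is good. Write such a word as $w=p'qvp''$, with $q$ and $v$ as in the definition. Put $p=p'q$ and $\mathcal S=\mathcal E(q)$. By~\eqref{eq:E}, $\mathcal S=A_v(\mathcal S\cap U(v))$. Comparing dimensions gives $\mathcal S\subseteq U(v)$ and $A_v\mathcal S=\mathcal S$. Finally, $A_pU(w)\subseteq\mathcal E(p)\subseteq\mathcal S$.

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
For $1\le L\le K$, write the characteristic polynomial of $M^L$ as $\lambda^q+\sum_{i=1}^qc_{i,L}\lambda^{q-i}$. Its roots lie in the closed unit disk, so $|c_{i,L}|\le\binom qi$. Multiplying the Cayley--Hamilton identity by $M^{q(K-L)}$ gives
\[
M^{qK}+\sum_{i=1}^qc_{i,L}M^{qK-iL}=0 .
\]
Averaging over $L$ gives
\[
M^{qK}+\sum_{j=1}^{qK}a_jM^{qK-j}=0,\qquad a_j:=\frac1K\sum_{iL=j}c_{i,L}.
\]
This identity says that $\xi_{qK}=0$. For fixed $i$, the indices $iL$ are distinct, so these terms contribute a vector of norm at most $\binom qi/\sqrt K$ to $(a_j)$. Summing over $i$ bounds the norm of $(a_j)$ by $2^q/\sqrt K$.

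\section{Proof of Lemma~\ref{lem:lang}}\label{app:lang}
Start with the pairs and the words $\iota,\tau$ of Lemma~\ref{lem:post}. Introduce new symbols $\diamond$, $\square$ and $\hat a$ for $a\in\Sigma$. We call $\square$ and the $\hat a$ \emph{marked}. Put $\psi_0=\diamond$ and add the following pairs $(\phi_d,\psi_d)$:
\begin{align*}
\text{load }a&:\ (\text{empty},\ \hat a\,\diamond), & \text{copy }a&:\ (\diamond\,\hat a,\ a),\\
\text{close}&:\ (\text{empty},\ \square\,\iota), & \text{copy }\square&:\ (\diamond\,\square,\ \tau).
\end{align*}
The pair ``load $a$'' is identified with the letter $a\in\Sigma\subset D$.

Consider a word that loads $b=b_1\cdots b_l$, closes, copies $b_1,\ldots,b_l,\square$, and continues with a word $w''$ of original pairs. After cancellation of the common prefix
\begin{equation}
\diamond\,\hat b_1\cdots\diamond\,\hat b_l\,\diamond\,\square,\label{eq:prefix}
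\end{equation}
its equation is $\phi(w'')=\iota b\tau\,\psi(w'')$. By Lemma~\ref{lem:post}, such a $w''$ exists exactly when $b\in\mathcal L$.

It remains to show that every solution $w$ has this form. Let $W=\phi(w)=\psi_0\psi(w)$. The first expression shows that every $\diamond$ in $W$ is followed by a marked symbol, and every marked symbol is preceded by $\diamond$.

In the second expression, all the words $\psi_d$ are nonempty. The symbol $\diamond$ occurs only at the end of $\psi_0$ and of the load words. Marked symbols occur only at the start of the load and close words. Hence $w$ begins with loads of some word $b$ followed by a close, and neither kind of pair occurs again. The new symbols in $W$ therefore form exactly the prefix~\eqref{eq:prefix}.

The original words $\phi_d$ are nonempty and contain no new symbols. So the next pairs of $w$ must be the copies of $b_1,\ldots,b_l,\square$, and all remaining pairs are original.

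\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}
The set of symmetric matrices $G$ with $\frac12I\preceq G\preceq\sqrt{3c'}\,I$ is compact. Choose finitely many invertible rational matrices $G_a$ such that each $G$ in this set satisfies $\|G_aG^{-1}-I\|\le0.1$ for some $a$.

Let $Y\succeq I/c'$. Form $\bar Y$ by replacing each eigenvalue of $Y$ that exceeds $12$ by $12$. Then $G:=\sqrt3\,\bar Y^{-1/2}$ lies in the set above, and
\[
3I\preceq GYG\preceq\max\{3,\|Y\|/4\}\,I .
\]
For the corresponding $a$, the eigenvalues of $G_aYG_a^T$ lie between $0.81\cdot3$ and $1.21\max\{3,\|Y\|/4\}$. Therefore
\[
I\preceq G_aYG_a^T-I\preceq\max\{3,\|Y\|\}\,I .
\]

Starting from $Y_0=P^{-1}$ and repeating this choice, we obtain letters $a_0,a_1,\ldots$ and a bounded sequence of positive definite matrices
\[
Y_{t+1}=G_{a_t}Y_tG_{a_t}^T-I .
\]
With $\Psi_t:=G_{a_0}^{-1}\cdots G_{a_{t-1}}^{-1}$, the recursion unrolls to
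\[
P^{-1}=\sum_{t=1}^k\Psi_t\Psi_t^T+\Psi_kY_k\Psi_k^T .
\]
The partial sums are bounded, so $\Psi_k\to0$. Since $Y_k$ is bounded, the sums converge to $P^{-1}$.

Along $b=a_0\cdots a_{k-1}$, the initial state, the final state and the inputs are related by
\[
x(0)=\Psi_kx(k)-\sum_{t=1}^k\Psi_tu(t-1).
\]
Minimizing $\|x(k)\|^2+\sum_{t<k}\|u(t)\|^2$ under this linear constraint gives
\[
X_b=\Big(\sum_{t=1}^k\Psi_t\Psi_t^T+\Psi_k\Psi_k^T\Big)^{-1},
\]
which tends to $P$ as $k\to\infty$.

\end{document}
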